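\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{How Many Outcomes Can an Efficient Lottery Use?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents with ordinal preferences face $m$ Pareto optimal outcomes, how large a support is some ex-ante efficient lottery guaranteed to have? For two agents the answer is known to be $m$. For strict preferences we determine it up to absolute constant factors: it is of order $\sqrt m$ for three agents, and of order $1+\log m/\log n$ for four or more. If indifferences are allowed and equivalent outcomes are counted once, the order for three agents is unchanged, but with sixteen agents the guarantee falls to $O(\sqrt{\log m})$. For each fixed $n$, it still grows at least as a positive power of $\log m$.
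\end{abstract}

\section{Introduction}

A designer who knows only how agents rank outcomes is usually left with many Pareto optimal ones. She may wish to give each of them a chance, or a share of time or of a budget. Any such lottery is ex-post efficient. It may nevertheless be ex-ante inefficient: another lottery may be at least as good for every agent, and better for some, in the sense of stochastic dominance. An ex-ante efficient mechanism must then exclude some Pareto optimal outcomes altogether.

\citet{ERS} characterize the profiles at which nothing has to be excluded. The following is one of their smallest examples of a profile at which something does.

\begin{example}\label{ex_four}
Four agents rank the outcomes $a,b,x,y$ as follows:
\[
\begin{array}{c}
a\succ_1 x\succ_1 b\succ_1 y\\
b\succ_2 x\succ_2 a\succ_2 y\\
a\succ_3 y\succ_3 b\succ_3 x\\
b\succ_4 y\succ_4 a\succ_4 x
\end{array}
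\]
No outcome is Pareto dominated. But $\frac12a+\frac12b$ dominates $\frac12x+\frac12y$, so an ex-ante efficient lottery cannot use both $x$ and $y$.
\end{example}

Here the designer gives up one outcome in four. With the same number of agents, she may have to give up almost all of them.

\begin{example}\label{ex_nested}
Suppose that $x$ and $y$ each come in four variants. Every agent ranks the variants of $x$ consecutively, in the place of $x$, and the agents disagree about these variants exactly as in Example~\ref{ex_four}. The same goes for $y$. There are now ten outcomes, all Pareto optimal. An ex-ante efficient lottery cannot combine a variant of $x$ with a variant of $y$, and it cannot use all four variants of either. Hence it uses at most five outcomes. With $d$ layers in place of two, there are $3\cdot2^d-2$ Pareto optimal outcomes, and no ex-ante efficient lottery uses more than $2d+1$ of them.
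\end{example}

In this paper, we ask how much randomization is always compatible with efficiency. Let $s_n(m)$ be the largest number such that every profile of strict preferences with $n$ agents and $m$ Pareto optimal outcomes has an ex-ante efficient lottery with that many outcomes in its support. Geometrically, the ex-post efficient lotteries form a simplex of dimension $m-1$, the ex-ante efficient ones form a union of its faces, and $s_n(m)-1$ is the smallest dimension this union can have. It is known that $s_2(m)=m$. We prove that
\[
\sqrt m\le s_3(m)\le 10^4\sqrt m
\]
and that, for all $n\ge4$ and $m\ge2$,
\[
2+\log_n(m/2)\le s_n(m)\le 3+5\log_n m .
\]
Thus the third agent reduces the guarantee to a square root and the fourth reduces it to a logarithm. Further agents affect its order only through the base of the logarithm. For large populations we get sharper statements. In particular, for any non-integer $c>0$, we have $s_n(\lceil n^c\rceil)=\lceil c\rceil+2$ once $n$ is large enough.

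We then allow indifferences, counting once any outcomes that all agents find equivalent. The bounds for three agents remain valid, but the logarithmic guarantee does not. For fixed $n\ge4$, the guarantee lies between two positive powers of $\log m$, and the exponent in the upper bound tends to zero as $n$ grows. We do not determine the exact exponent in this case.

\subsection{Related Literature}

The gap between ex-ante and ex-post efficiency was emphasized by \citet{BM} for the assignment of objects. In that model, \citet{McLennan} characterizes ex-ante efficiency through welfare maximization, and \citet{AS} characterize it through supports. \citet{Carroll} proves the welfare characterization in the generality that we need. \citet{ABB} show that the ex-ante efficient lotteries form a union of faces of the simplex.

The closest work asks when this union is the whole simplex of ex-post efficient lotteries. \citet{ABBB} show that this is guaranteed exactly when $n\le2$, or $m\le3$, or $n=3$ and $m\le5$. \citet{ERS} give criteria for individual profiles, and identify their ballot-counting profiles as the obstructions under strict preferences. In our notation, these results determine when $s_n(m)=m$. \citet{Duddy} and \citet{ABM} study the equivalence for dichotomous preferences. To our knowledge, the growth of $s_n(m)$ has not been studied.

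Limits on efficient randomization are familiar when cardinal utilities are given. Generically no $n+1$ utility vectors lie on a hyperplane, so an efficient lottery uses at most $n$ outcomes; see the preprint \citet{REII} for related results under incomplete information. In the ordinal model, the utilities may be chosen to fit the lottery, and this argument gives no bound.

Our constructions borrow several ideas. Nesting profiles reverses the retraction of \citet{ERS}, and is the composition operation of \citet{LLL}. The lower bound for three agents ends with the chain--antichain argument of \citet{ES} and \citet{Mirsky}. The matching upper bound uses random shifts to limit near-ties, as in \citet{MPX} and \citet{EN}. It combines them with counting in the style of $\varepsilon$-nets \citep{HW} and of chaining \citep{Dudley}.

\section{Preliminaries}

There are $n$ agents, each with a complete and transitive preference over a finite set of outcomes. Outcomes between which all agents are indifferent are identified. We can therefore describe a \emph{profile} by a finite set $X\subset\R^n$, where $x\succeq_i y$ means $x_i\ge y_i$. Only the order of the values in each coordinate matters. The profile is \emph{strict} if $x_i\ne y_i$ for all $i$ and all distinct $x,y\in X$.

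We write $x\le y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if $x_i<y_i$ for all $i$. An outcome $x$ is \emph{Pareto optimal} if no other $y\in X$ satisfies $y\ge x$, and $X^*$ is the set of such outcomes. For $\alpha\in\R^X$ and $Y\subseteq X$, put $\alpha(Y)=\sum_{x\in Y}\alpha_x$. Logarithms without a base are natural.

A lottery $q$ over $X$ \emph{dominates} a lottery $p$ if $\alpha=q-p$ satisfies
\begin{equation}\label{eq_alpha}
\alpha\big(\{x\in X: x_i\ge t\}\big)\ge0\quad\text{for all $i$ and $t$, strictly for some $i$ and $t$.}
\end{equation}
A lottery is \emph{ex-ante efficient} if no lottery dominates it, and \emph{ex-post efficient} if it is supported in $X^*$.

\begin{definition}
An \emph{improvement} of a set $S\subseteq X$ is a vector $\alpha\in\R^X$ that is non-negative outside $S$, has $\alpha(X)=0$, and satisfies~\eqref{eq_alpha}. The set $S$ is \emph{efficient} in $X$ if it has no improvement.
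\end{definition}

A lottery $p$ is ex-ante efficient if and only if its support is efficient; compare Lemma~1 of \citet{ERS}. Indeed, if $q$ dominates $p$, then $q-p$ is an improvement of the support. Conversely, if $\alpha$ is an improvement of the support, then $p+\varepsilon\alpha$ is a lottery dominating $p$ for small $\varepsilon>0$. Subsets of efficient sets are efficient, and $\{x\}$ is efficient if and only if $x\in X^*$.

\begin{definition}
Let $s(X)$ be the largest size of an efficient set in $X$, with $s(\emptyset)=0$. For $n\ge2$, let $s_n(m)$ be the minimum of $s(X)$ over strict profiles with $n$ agents and $|X^*|\ge m$. Let $\tilde s_n(m)$ be the same minimum over all profiles, strict or not.
\end{definition}

Clearly $\tilde s_n(m)\le s_n(m)$. Duplicating an agent, or adding one who is indifferent between all outcomes, changes neither the Pareto optimal outcomes nor the efficient sets.

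\section{General results on efficient sets}

We rely on the following characterization.

\begin{theorem}[\citealp{Carroll}]\label{th_carroll}
A non-empty set $S\subseteq X$ is efficient if and only if there are strictly increasing functions $u_1,\dots,u_n\colon\R\to\R$ such that every outcome in $S$ maximizes the welfare $W(x)=\sum_i u_i(x_i)$ over $X$.
\end{theorem}

Removing outcomes can turn an inefficient set into an efficient one, since the dominating lottery may become unavailable. This does not happen if we keep an intersection of upper contour sets. Call $Y$ a \emph{corner} of $X$ if $Y=\{x\in X: x_i>\tau_i\text{ for all }i\}$ for some $\tau_1,\dots,\tau_n\in[-\infty,\infty)$.

\begin{lemma}\label{lm_basic}
Let $X$ be a non-empty profile and $Y\subseteq X$.
\begin{itemize}
\item[(a)] If $S$ is efficient in $X$, then $S\cap Y$ is efficient in $Y$.
\item[(b)] The profiles $X$ and $X^*$ have the same efficient sets.
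\item[(c)] If $Y$ is a corner, then every set efficient in $Y$ is efficient in $X$.
\item[(d)] If $Y$ is a corner containing no top-ranked outcome of agent~$1$, then $s(X)\ge s(Y)+1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) An improvement of $S\cap Y$ in $Y$, extended by zero, is an improvement of $S$ in $X$.

(b) A set efficient in $X$ lies in $X^*$, and is efficient there by (a). Conversely, take an improvement in $X$ of a set $S\subseteq X^*$. Each Pareto dominated outcome has non-negative weight. Moving this weight to a Pareto optimal outcome that dominates it gives an improvement in $X^*$.

(c) Let $\alpha$ be an improvement in $X$ of a set $S\subseteq Y$. On $\{x:x_i\le\tau_i\}$ it is non-negative and has a non-positive sum. Hence $\alpha$ vanishes outside $Y$ and is an improvement in $Y$.

(d) We may assume $Y\neq\emptyset$. Let $S$ be a largest efficient set in $Y$, and let $T$ be the set of top-ranked outcomes of agent~$1$ in $X$. By (c) and Theorem~\ref{th_carroll}, some welfare function $W$ is maximized over $X$ at every outcome of $S$. Increase the utility of agent~$1$ for $T$ by $\max_XW-\max_TW\ge0$. The outcomes of $S$ remain maximizers, and an outcome of $T$ is now a maximizer too.
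\end{proof}

In a strict profile, the $m$ best outcomes of agent~$1$ in $X^*$ form a corner of $X^*$. By (b) and (c), requiring $|X^*|=m$ in the definition of $s_n(m)$ gives the same number.

We next formalize the nesting of Example~\ref{ex_nested}. A \emph{frame} is a profile $G\subset\Z^n$ partitioned into a set $B\subseteq G^*$ of \emph{slots} and a set $A$ of \emph{blockers}. A pair of distinct outcomes $g,g'\in G$ is \emph{blocked} if the even lottery between them is dominated by a lottery over $A$. Given another profile $Y$ with $n$ agents, rescale it so that $Y\subset(-1,0)^n$, and put
\[
G[Y]=A\cup\bigcup_{b\in B}(b+Y).
\]
Rounding all coordinates up, $x\mapsto\lceil x\rceil$, fixes each blocker and sends the copy $b+Y$ to $b$.

\begin{lemma}\label{lm_frame}
The profile $G[Y]$ has the following properties.
\begin{itemize}
\item[(a)] It is strict if $G$ and $Y$ are.
\item[(b)] The $|B|\cdot|Y^*|$ outcomes $b+y$ with $b\in B$ and $y\in Y^*$ are Pareto optimal.
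\item[(c)] An efficient set has at most $s(Y)$ outcomes in each copy of $Y$, and contains no $x,x'$ such that $\lceil x\rceil,\lceil x'\rceil$ is a blocked pair.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), suppose that $x\ge b+y$. Then $\lceil x\rceil\ge b$, so $\lceil x\rceil=b$ because $b\in G^*$. Thus $x\in b+Y$, and $x=b+y$ because $y\in Y^*$. The first claim in (c) follows from Lemma~\ref{lm_basic}(a). For the second, a lottery over $A$ that dominates the even lottery between $\lceil x\rceil$ and $\lceil x'\rceil$ also dominates the even lottery between $x$ and $x'$.
\end{proof}

\section{Three agents}

Say that agents $i$ and $j$ are \emph{opposed} on a set $S$ if there are no $x,y\in S$ with both $x_i<y_i$ and $x_j<y_j$. In Example~\ref{ex_four}, agents $1$ and $3$ are opposed on $\{x,y\}$, and yet this set is inefficient. With three agents this cannot happen, whatever the other outcomes are.

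\begin{proposition}\label{prop_opposed}
Let $n=3$ and $S\subseteq X^*$. If two of the agents are opposed on $S$, then $S$ is efficient. In particular, every lottery between two Pareto optimal outcomes is ex-ante efficient.
\end{proposition}

\begin{proof}
Let agents $1$ and $2$ be opposed on $S$. Suppose that $\alpha$ is an improvement of $S$, with positive and negative parts $\alpha^+$ and $\alpha^-$. Among the outcomes with negative weight, choose $b$ with the smallest third coordinate. Put $L_i=\{x\in X:x_i<b_i\}$. By~\eqref{eq_alpha}, $\alpha^+(L_i)\le\alpha^-(L_i)$.

Since $b$ is Pareto optimal, $L_1\cup L_2\cup L_3=X\setminus\{b\}$. By the choice of $b$, we have $\alpha^-(L_3)=0$. Finally, $\alpha^-$ is supported in $S$, and no outcome of $S$ lies in both $L_1$ and $L_2$. Therefore
\[
\alpha^+(X)\le\sum_{i=1}^3\alpha^+(L_i)\le\alpha^-(L_1)+\alpha^-(L_2)\le\alpha^-(X\setminus\{b\})<\alpha^-(X),
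\]
which contradicts $\alpha(X)=0$.
\end{proof}

This sufficient condition gives the right order of magnitude.

\begin{theorem}\label{th_three}
For every $m\ge1$,
\[
\sqrt m\le\tilde s_3(m)\le s_3(m)\le10^4\sqrt m .
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Partially order $X^*$ by placing $x$ below $y$ if $x_1<y_1$ and $x_2<y_2$. Agents $1$ and $2$ are opposed on every antichain. By Pareto optimality, agents $1$ and $3$ are opposed on every chain. Hence all chains and antichains are efficient and have at most $s(X)$ elements. A poset whose chains have at most $h$ elements is a union of $h$ antichains \citep{Mirsky}. Thus $|X^*|\le s(X)^2$.
\end{proof}

The upper bound is proved in Section~\ref{sec_proof_three}; we have not tried to optimize the constant. The construction starts from a $k\times k$ grid in the plane $x_1+x_2+x_3=0$, which is itself an efficient set. Each point is then moved in the direction $(1,1,1)$ by a random amount, of size about $2^j$ with probability of order $8^{-j}$. Large moves are rare enough that most outcomes remain Pareto optimal. They are frequent enough that no welfare function is maximized at more than $O(k)$ outcomes.

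The theorem also tells us how many ex-ante efficient lotteries must be mixed to obtain an ex-post efficient one.

\begin{corollary}\label{cor_cover}
With three agents and $m$ Pareto optimal outcomes, every ex-post efficient lottery is a mixture of at most $2\sqrt m$ ex-ante efficient lotteries. For every $m$, there is a strict profile at which some ex-post efficient lottery requires at least $10^{-4}\sqrt m$ of them.
\end{corollary}

\begin{proof}
From the poset above, remove chains with more than $\sqrt m$ elements for as long as possible. At most $\sqrt m$ chains are removed, and the rest splits into at most $\sqrt m$ antichains. Condition the lottery on the parts of this partition. For the second claim, take the uniform lottery over $X^*$ at a profile with $|X^*|=m$ that attains $s_3(m)$.
\end{proof}

\section{Four or more agents with strict preferences}

\begin{theorem}\label{th_strict}
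Let $n\ge4$ and $m\ge2$. For every integer $r$ with $2\le r\le n/2$,
\[
2+\log_n\frac m2\ \le\ s_n(m)\ \le\ 1+r\left\lceil\frac{\log m}{(r-1)\log\lfloor n/r\rfloor}\right\rceil .
\]
\end{theorem}

The proof is in Section~\ref{sec_proof_strict}. The upper bound uses a frame whose slots are the words of a parity-check code of length $r$. For $n=4$ and $r=2$, this frame is Example~\ref{ex_four}. Suitable choices of $r$ bring the two bounds together.

\begin{corollary}\label{cor_asymptotics}
The following hold.
\begin{enumerate}
\item For all $n\ge4$ and $m\ge2$, we have $\frac32+\log_nm\le s_n(m)\le3+5\log_nm$.
\item If $n\to\infty$ and $\log_nm\to\infty$, then $s_n(m)/\log_nm\to1$.
\item If $c>0$ is not an integer, then $s_n(\lceil n^c\rceil)=\lceil c\rceil+2$ for all large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, take $r=2$ and use $\lfloor n/2\rfloor\ge n^{2/5}$. For the second, the lower limit of the ratio is at least $1$, and its upper limit is at most $r/(r-1)$ for every fixed $r$. For the third, take $r=\lceil c\rceil+1$. When $n$ is large, the ceiling in the upper bound equals $1$, and the lower bound exceeds $\lceil c\rceil+1$.
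\end{proof}

Corollary~\ref{cor_cover} also fails with four agents. In Example~\ref{ex_nested} with $d$ layers, no two of the $2^d$ innermost copies of $x$ and $y$ belong to a common efficient set. So the uniform lottery over all $m=3\cdot2^d-2$ outcomes is not a mixture of $m/3$ or fewer ex-ante efficient lotteries.

\section{Preferences with indifferences}

The lower bound in Theorem~\ref{th_strict} uses the fact that an agent has a single favorite outcome in every corner. Without this property the bound is false.

\begin{theorem}\label{th_weak}
For every $n\ge4$ there are constants $c_n,C_n>0$ such that, for all $m\ge16$,
\[
c_n\left(\frac{\log m}{\log\log m}\right)^{1/(n-3)}\le\ \tilde s_n(m)\ \le\ C_n(\log m)^{1/\lfloor\log_4n\rfloor}.
\]
\end{theorem}

In particular, $\tilde s_{16}(m)=O(\sqrt{\log m})$, while $s_{16}(m)$ is of order $\log m$. The theorem is proved in Section~\ref{sec_proof_weak}. The two exponents agree for $n=4$. For large $n$ they are of order $1/n$ and $1/\log n$, and we leave the correct exponent as an open question.

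\section{Proofs}

\subsection{Proof of the upper bound in Theorem~\ref{th_three}}\label{sec_proof_three}

Let $k=2^J$ be the power of two with $\sqrt{2m}\le k<2\sqrt{2m}$. Consider the set of $k^2$ \emph{sites}
\[
V=\big\{(4a,\,4b,\,-4a-4b):\ a,b\in\{0,\dots,k-1\}\big\}.
\]
Fix distinct numbers $\varepsilon_v\in(0,1)$ for $v\in V$. Draw independent \emph{levels} $\ell_v\in\{0,1,2,\dots\}$ with $\Pr(\ell_v\ge j)=8^{-j}$, and put
\[
x^v=v+(2^{\ell_v}+\varepsilon_v)\cdot(1,1,1),\qquad X=\{x^v:v\in V\}.
\]
The fractional parts $\varepsilon_v$ are distinct, so $X$ is a strict profile with $k^2$ outcomes. We show that, with positive probability, $|X^*|\ge k^2/2$ and $s(X)\le3078k$.

\medskip\noindent\emph{Step 1: many outcomes are Pareto optimal.}
Suppose that $x^w\ge x^v$ with $w\ne v$. Since the coordinates of each site sum to zero, $\max_i(v_i-w_i)=4d$ for an integer $d\ge1$. Then $2^{\ell_w}+1>4d+2^{\ell_v}$, so $2^{\ell_w}>4d$. This event has probability at most $(4d)^{-3}$. The number of vectors in $\Z^3$ with sum zero and largest coordinate $d$ is $\binom{3d+2}{2}-\binom{3d-1}{2}=9d$. Hence
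\[
\Pr(x^v\notin X^*)\le\sum_{d\ge1}\frac{9d}{(4d)^3}=\frac{9}{64}\cdot\frac{\pi^2}{6}<\frac14 .
\]
Markov's inequality and the union bound give, respectively,
\begin{equation}\label{eq_bad}
\Pr\big(|X^*|<k^2/2\big)\le\frac12,\qquad
\Pr\Big(\max_v\ell_v>J\Big)\le k^2\,8^{-J-1}\le\frac18 .
\end{equation}

\medskip\noindent\emph{Step 2: encoding welfare functions.}
For $0\le j<J$, let $F_j$ be the linear space of functions on $V$ of the form
\[
v\mapsto\sum_{i=1}^3 f_i\big(\lfloor v_i/2^j\rfloor\big),\qquad f_1,f_2,f_3\colon\Z\to\R .
\]
The number $\lfloor v_i/2^j\rfloor$ takes at most $4k/2^j$ values for $i=1,2$, and at most $8k/2^j+1$ values for $i=3$. So the dimension of $F_j$ is at most $d_j=17k/2^j$.

A \emph{flag} $R$ is a sequence of sets $R_0\subseteq R_1\subseteq\dots\subseteq R_J=V$ such that, for each $j<J$, we have $R_j=\{v:f(v)\ge0\}$ for some $f\in F_j$. The set of flags is finite and does not depend on the levels. Given a flag, put $\lambda_v=\min\{j:v\in R_j\}$. Call the flag \emph{admissible} if $\ell_v\le\lambda_v$ for all $v$, and call $v$ a \emph{contact} if $\ell_v=\lambda_v$.

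We claim that if all levels are at most $J$, then some admissible flag has at least $s(X)$ contacts. To see this, define points $y^{v,j}\in\Z^3$ by
\[
y^{v,j}_i=2^j\big(\lfloor v_i/2^j\rfloor+2\big).
\]
Since $v_i$ is an integer, $v_i+2^j+1\le y^{v,j}_i\le v_i+2^{j+1}$. Consequently,
\begin{equation}\label{eq_test}
y^{v,j}\ll y^{v,j+1},\qquad
x^v\ll y^{v,j}\ \text{ if }\ell_v\le j,\qquad
y^{v,j}\ll x^v\ \text{ if }\ell_v>j.
\end{equation}
Let $S$ be a largest efficient set. Take $W$ from Theorem~\ref{th_carroll}, and subtract a constant so that $W\le0$ on $X$ and $W=0$ on $S$. The function $v\mapsto W(y^{v,j})$ belongs to $F_j$. By the first relation in~\eqref{eq_test}, the sets
\[
R_j=\{v:W(y^{v,j})\ge0\}\quad(j<J),\qquad R_J=V
\]
form a flag. If $j<\ell_v$, then $W(y^{v,j})<W(x^v)\le0$, so $v\notin R_j$. Thus the flag is admissible. Now let $x^v\in S$. Either $\ell_v=J$, or $\ell_v<J$ and $W(y^{v,\ell_v})>W(x^v)=0$. In both cases $v\in R_{\ell_v}$, so $v$ is a contact. This proves the claim.

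\medskip\noindent\emph{Step 3: a single flag.}
Fix a flag $R$. Let $\Phi_R=(9/8)^{K}$ if $R$ is admissible and has $K$ contacts, and let $\Phi_R=0$ if $R$ is not admissible. By independence,
\[
\mathbb E\,\Phi_R=\prod_{v\in V}\Big(\Pr(\ell_v<\lambda_v)+\tfrac98\Pr(\ell_v=\lambda_v)\Big)
=\prod_{v\in V}\Big(1-8^{-\lambda_v}+\tfrac{63}{64}\,8^{-\lambda_v}\Big).
\]
The factor indexed by $v$ equals $1-8^{-\lambda_v-2}$. Put $t_j=8^{-j-3}$. Then $\sum_{j\ge\lambda_v}t_j\le8^{-\lambda_v-2}$, and $j\ge\lambda_v$ holds exactly when $v\in R_j$. Therefore
\begin{equation}\label{eq_single}
\mathbb E\,\Phi_R\le\exp\Big(-\sum_{v\in V}8^{-\lambda_v-2}\Big)\le\prod_{j=1}^{J}e^{-t_j|R_j|}.
\end{equation}

\medskip\noindent\emph{Step 4: all flags.}
By Lemma~\ref{lm_count} in Appendix~\ref{app_count}, once $R_{j+1}$ is fixed, the number of choices for $R_j\subseteq R_{j+1}$ is at most
\[
t_{j+1}^{-d_j}\,e^{t_{j+1}|R_{j+1}|}.
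\]
Sum~\eqref{eq_single} over $R_0$, then over $R_1$, and so on up to $R_{J-1}$. The sum over $R_j$ cancels the factor $e^{-t_{j+1}|R_{j+1}|}$, so at each stage the summand no longer depends on the set being summed over. We obtain
\[
\mathbb E\sum_R\Phi_R\le\prod_{j=0}^{J-1}t_{j+1}^{-d_j}\le8^{\,17k\sum_{j\ge0}(j+4)2^{-j}}=8^{170k}.
\]
Thus $\sum_R\Phi_R>4\cdot8^{170k}$ with probability at most $\frac14$.

Since $\frac12+\frac18+\frac14<1$, some choice of levels avoids this event and the two events in~\eqref{eq_bad}. For this choice, $|X^*|\ge k^2/2\ge m$. By Step~2,
\[
(9/8)^{s(X)}\le4\cdot8^{170k}<8^{171k}.
\]
As $(9/8)^{18}>8$, we conclude that $s(X)\le18\cdot171k=3078k<10^4\sqrt m$. \qed

\subsection{Proof of Theorem~\ref{th_strict}}\label{sec_proof_strict}

\noindent\emph{Lower bound.}
By Lemma~\ref{lm_basic}(b), it is enough to consider strict profiles with $X=X^*$. Let $z$ be the favorite outcome of agent~$1$. Since $z$ Pareto dominates nothing, every other outcome lies in one of the corners
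\[
Y_i=\{x\in X:x_i>z_i\},\qquad i=2,\dots,n.
\]
Each of them satisfies $Y_i=Y_i^*$ and, by Lemma~\ref{lm_basic}(d), $s(Y_i)\le s(X)-1$. In particular, $s(X)\ge2$ whenever $|X|\ge2$.

It remains to show, by induction on $h\ge2$, that $s(X)\le h$ implies $|X|\le2n^{h-2}$. If $|X|\ge3$, the three best outcomes of agent~$1$ form a corner. In a profile with three Pareto optimal outcomes, every ex-post efficient lottery is ex-ante efficient (\citealp{ABBB}; see also \citealp[Proposition~1]{ERS}). By Lemma~\ref{lm_basic}(c), $s(X)\ge3$. This settles the case $h=2$. For $h\ge3$, the induction hypothesis gives
\[
|X|\le1+\sum_{i=2}^n|Y_i|\le1+(n-1)\cdot2n^{h-3}\le2n^{h-2}.
\]

\medskip\noindent\emph{Upper bound.}
Let $k=\lfloor n/r\rfloor\ge2$. We construct a frame $G$ with blockers $a^1,\dots,a^r$ and with a slot $b^w$ for each word $w\in\Z_k^r$ satisfying $w_1+\dots+w_r=0$. There are $k^{r-1}$ slots, and any two of these words differ in at least two positions.

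For each position $l\in\{1,\dots,r\}$ and each $c\in\Z_k$, there is an agent $(l,c)$ with the ranking
\[
\{a^{l'}:l'\ne l\}\ \succ\ \{b^w:w_l=c\}\ \succ\ a^l\ \succ\ \{b^w:w_l\ne c\}.
\]
Each set in braces is strictly ordered in an arbitrary way. The remaining $n-rk$ agents duplicate one of these agents. Representing the rankings by integers gives a strict profile $G\subset\Z^n$.

Agent $(l,w_l)$ prefers $b^w$ to $a^l$ and to every $b^{w'}$ with $w'_l\ne w_l$. Hence all slots are Pareto optimal, and $G$ is a frame.

Every pair of slots is blocked. Indeed, let $w$ and $w'$ differ in positions $l\ne l'$. An agent $(l,c)$ ranks $a^{l'}$ above both $b^w$ and $b^{w'}$. She ranks $a^l$ above at least one of them, because $w_l$ and $w'_l$ cannot both equal $c$. The agents $(l',c)$ are symmetric, and the agents of the other positions rank both blockers above both slots. So the even lottery between $a^l$ and $a^{l'}$ dominates the even lottery between $b^w$ and $b^{w'}$.

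By Lemma~\ref{lm_frame}(c), an efficient set in $G[Y]$ meets at most one copy of $Y$, and hence $s(G[Y])\le r+s(Y)$. Let $X_0$ consist of one outcome, and put $X_{d+1}=G[X_d]$. Then $X_d$ is strict, and
\begin{equation}\label{eq_nested}
|X_d^*|\ge k^{(r-1)d},\qquad s(X_d)\le1+rd .
\end{equation}
Taking $d=\lceil\log m/((r-1)\log k)\rceil$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th_weak}}\label{sec_proof_weak}

\noindent\emph{Lower bound.}
Let $M_n(h)$ be the supremum of $|X^*|$ over all profiles with $n$ agents and $s(X)\le h$. Then $M_n(0)=0$, and $M_3(h)\le h^2$ by Theorem~\ref{th_three}.

Let $n\ge4$, and let $X=X^*$ be non-empty with $s(X)\le h$. The set $T$ of top-ranked outcomes of agent~$1$ is a corner on which she is indifferent. Deleting her and using Lemma~\ref{lm_basic}(c), we get $|T|\le M_{n-1}(h)$.

For $x\in X\setminus T$ and $i\ge2$, put $\tau_i(x)=\max\{z_i:z\in T,\ z_i<x_i\}$, where the maximum of the empty set is $-\infty$. The corner
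\[
Y(x)=\{y\in X:y_i>\tau_i(x)\text{ for all }i\ge2\}
\]
contains $x$. It is disjoint from $T$: since $x$ is Pareto optimal, each $z\in T$ has $z_i<x_i$ for some $i\ge2$, and then $z_i\le\tau_i(x)$. By Lemma~\ref{lm_basic}(d), $|Y(x)|\le M_n(h-1)$. There are at most $(|T|+1)^{n-1}$ different corners $Y(x)$, so
\[
|X|+1\le|T|+1+(|T|+1)^{n-1}M_n(h-1)\le(|T|+1)^{n-1}\big(M_n(h-1)+1\big).
\]
Induction on $h$ gives $\log(M_n(h)+1)\le(n-1)\,h\log(M_{n-1}(h)+1)$. Induction on $n$ then gives
\[
\log(M_n(h)+1)\le(n-1)!\,h^{n-3}\log(h^2+1).
\]
Now take $h=\tilde s_n(m)$, so that $m\le M_n(h)$. If $h\ge\log m$, there is nothing to prove. Otherwise $\log(h^2+1)\le3\log\log m$ for $m\ge16$, and the lower bound follows.

\medskip\noindent\emph{Upper bound.}
We prove by induction on $j\ge1$ that there is a constant $K_j$ with the following property: for every integer $h\ge1$, some profile $X$ with $4^j$ agents satisfies
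\begin{equation}\label{eq_goal}
|X^*|\ge2^{h^j},\qquad s(X)\le K_jh .
\end{equation}
The upper bound follows by taking $j=\lfloor\log_4n\rfloor$ and $h=\lceil(\log_2m)^{1/j}\rceil$, and duplicating agents.

For $j=1$, use~\eqref{eq_nested} with $r=k=2$ and $d=h$. For the induction step, let $Z$ be a profile with $\nu=4^j$ agents that satisfies~\eqref{eq_goal}. We may assume that $Z=Z^*$ and that all its coordinates are even integers. Let $\omega$ be an integer larger than all of them, put $\Omega=(\omega,\dots,\omega)\in\Z^\nu$, and let $e_1,\dots,e_\nu$ be the unit vectors.

We construct a frame $G\subset\Z^{4\nu}$, writing its outcomes as four blocks of length $\nu$. For each $z\in Z$ it contains the following outcomes, which are said to have \emph{label} $z$:
\begin{itemize}
\item the slot $b^z=(z,z,z,z)$;
\item for each $i\in\{1,\dots,\nu\}$, the twelve blockers obtained by permuting the blocks of $(z-e_i,\,z,\,\Omega,\,\Omega)$.
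\end{itemize}
The \emph{type} of a blocker consists of the index $i$ and the arrangement of the blocks. There are $12\nu$ types.

Let $g\in G$ have a label $z'\ne z$. Since $z$ is Pareto optimal in $Z$, there is an $i$ with $z'_i\le z_i-2$. At least two blocks of $g$ are bounded above by $z'$. In particular, $g$ does not Pareto dominate $b^z$. Neither does a blocker with label $z$, so the slots are Pareto optimal and $G$ is a frame.

Moreover, the pair $b^z,g$ is blocked. By symmetry, assume that the first two blocks of $g$ are bounded above by $z'$, and consider the blockers
\[
a=(z-e_i,\ \Omega,\ z,\ \Omega),\qquad a'=(\Omega,\ z-e_i,\ \Omega,\ z).
\]
For the $i$-th agent of either of the first two blocks, these blockers have the values $\omega$ and $z_i-1$. For the same agent, $b^z$ has the value $z_i<\omega$, and $g$ has a value of at most $z_i-2$. For every other agent, one of the two blockers has the largest possible value $\omega$, and the other has the same value as $b^z$. So the even lottery between $a$ and $a'$ dominates the even lottery between $b^z$ and $g$.

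Let $S$ be an efficient set in $G[Y]$. Suppose first that $S$ meets the copy $b^z+Y$. By Lemma~\ref{lm_frame}(c), it consists of at most $s(Y)$ outcomes of this copy and at most $12\nu$ blockers with label $z$. Suppose next that $S$ consists of blockers only. The blockers of any one type form a copy of the profile $Z$, with each agent duplicated and $2\nu$ indifferent agents added. By Lemma~\ref{lm_basic}(a), $S$ contains at most $s(Z)$ blockers of each type. Hence
\[
s(G[Y])\le\max\big\{s(Y)+12\nu,\ 12\nu\,s(Z)\big\}.
\]
Start from a single outcome and apply the map $Y\mapsto G[Y]$ a total of $h$ times. The resulting profile $X$ has $4^{j+1}$ agents, and
\[
|X^*|\ge|Z|^h\ge2^{h^{j+1}},\qquad s(X)\le12\nu\big(s(Z)+h\big)\le12\nu(K_j+1)\,h .
\]
This is~\eqref{eq_goal} for $j+1$, with $K_{j+1}=12\cdot4^j(K_j+1)$. \qed

\appendix

\section{Counting sign patterns}\label{app_count}

The following estimate is standard; see \citet{Dudley}. We derive it in the form used in Section~\ref{sec_proof_three}.

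\begin{lemma}\label{lm_count}
Let $F$ be a linear space of real functions on a finite set $V$, of dimension at most $d$. For any $U\subseteq V$ and $t\in(0,1]$, the number of distinct sets $\{v\in U:f(v)\ge0\}$ with $f\in F$ is at most $t^{-d}e^{t|U|}$.
\end{lemma}

\begin{proof}
A family of sets \emph{shatters} $D$ if every subset of $D$ is the intersection of $D$ with a member of the family. By \citet{Sauer} and \citet{Shelah}, a family of subsets of $U$ that shatters no set of size $d+1$ has at most $\sum_{i\le d}\binom{|U|}{i}$ members.

Let $D\subseteq U$ have $d+1$ elements. There is a non-zero $c\in\R^D$ with $\sum_{v\in D}c_vf(v)=0$ for all $f\in F$. Changing its sign if necessary, we may assume that some $c_v$ is negative. No $f\in F$ satisfies $\{v\in D:f(v)\ge0\}=\{v\in D:c_v\ge0\}$, since the sum would then be positive. So $D$ is not shattered, and the number of sets is at most
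\[
\sum_{i\le d}\binom{|U|}{i}\le t^{-d}(1+t)^{|U|}\le t^{-d}e^{t|U|}.\qedhere
\]
\end{proof}

\end{document}
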